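# Near-Minimax Regret for Switching Latent Bandits without Mixing or Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Switching Latent Bandit, a hidden Markov chain with unknown transition matrix decides which of $S$ known $I$-armed bandits is active. Russo, Metelli and Restelli proved an $\mathcal O(T^{2/3})$ regret bound against the oracle that acts greedily on the exact belief. They assumed positive transition probabilities and a full-rank observation matrix, and expected the exponent $2/3$ to be optimal. We remove both assumptions and show that the minimax regret is
$$\min\Big\{T,\ S\sqrt{\min\{I,S\}\,T}\Big\}$$
up to logarithmic factors. The upper bound holds for every chain, including periodic and reducible ones, and contains no mixing or conditioning parameter. The lower bound already holds for Bernoulli rewards. Under the two original assumptions, we also obtain $\widetilde{\mathcal O}(\sqrt T)$ regret in polynomial time. Finally, if learning parity with noise is hard, no polynomial-time algorithm improves the exponent $2/3$ with polynomial constants that are independent of the smallest transition probability.

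## 1 Introduction

A Multi-Armed Bandit (MAB) models an agent that repeatedly chooses an arm and sees only the reward of that arm. The classical theory keeps the reward distributions fixed. Markets and user populations, however, move among recurring regimes that cannot be observed. Historical data may describe each regime well and still say little about how regimes follow one another.

Russo et al. (2024a) formalized this situation as the Switching Latent Bandit problem. Their SL-EC algorithm pulls all pairs of arms, estimates the transition matrix, and then acts greedily on the estimated belief. Their main result (Theorem 6.1 there) bounds its regret by $\mathcal O(T^{2/3})$. The constant diverges when either the smallest transition probability $\epsilon$ or the smallest singular value $\sigma$ of the observation matrix vanishes. They argue that the exponent should be unimprovable, because identifying the chain may require pulling bad arms.

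The agent, however, only has to predict rewards, and prediction requires neither identification nor mixing. This observation leads to the minimax rate.

**Contributions and Outline** Sections 2–4 cover related works, preliminaries and the model. Section 5 presents two algorithms, and Section 6 states the results in the table below. Here $d\le\min\{I,S\}$ is the rank of the mean reward matrix and $X=I^2/(\sigma^2\epsilon^3)$. Logarithmic factors are omitted.

| Result | Needs $\epsilon,\sigma>0$ | Running time | Regret |
|---|---|---|---|
| SL-EC (Russo et al., 2024a) | yes | polynomial | bound at least $(S^{5/2}XT)^{2/3}$ |
| SL-Mix (Theorem 6.1) | no | polynomial for fixed $S$ | $S\sqrt{dT}$ |
| SL-Lin (Theorem 6.2) | yes | polynomial | $(S+X)\sqrt{dT}$ |
| Lower bound (Theorem 6.3) | holds with or without | unrestricted | $\min\{T,S\sqrt{\min\{I,S\}T}\}$ |

Theorem 6.4 shows that the exponent $2/3$ reappears as a computational barrier. Complete proofs are in Appendices A and B.

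## 2 Related Works

**Latent and Regime Switching Bandits** Hong et al. (2020) study Thompson Sampling with a changing latent state. Zhou et al. (2021) learn both transitions and rewards by spectral methods and obtain $\widetilde{\mathcal O}(T^{2/3})$ regret. For contextual variants with a belief-based benchmark, Li and Stoltz (2026) obtain rates $T^{3/4}$ and $T^{7/8}$, assuming that beliefs can be estimated accurately.

**Average-Reward POMDPs** Russo et al. (2024b) obtain $\widetilde{\mathcal O}(\sqrt T)$ regret against policies that give every action a minimum probability. Russo et al. (2025a) remove this restriction. They require positive transitions, a planning oracle, and full column rank for the observation matrix of *each* action. The last condition excludes Bernoulli rewards when $S\ge3$. Russo et al. (2025b) treat unknown observation models under observability and ergodicity conditions.

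These papers and Zhou et al. (2021) compare with a policy running on its own trajectory. We keep the benchmark of Russo et al. (2024a), which is evaluated on the agent's history, and we claim no upper bound for the other one.

**Techniques** Our upper bounds build on existing tools.

- The reduction from bandits to online regression is due to Abe and Long (1999) and Foster and Rakhlin (2020). We use the log-determinant version of Foster et al. (2020).
- The mixture over hidden paths, its mixing-free redundancy bound and its dynamic program appear in Han et al. (2024) for prediction without actions. Passing from likelihood to Hellinger error is standard (see Foster et al., 2021).
- SL-Lin combines the idea of Le Cam's one-step estimator with a variant of the pair moments of Russo et al. (2024a), filter forgetting (Cappé et al., 2005), and the Online Newton Step (Hazan et al., 2007).

Our lower bounds use the hidden-arm argument of Auer et al. (2002), the second-moment method for spiked tensors (Perry et al., 2020), and the encoding of parities in hidden Markov models by Mossel and Roch (2005). To our knowledge, the four theorems and the bandit constructions behind the lower bounds are new.

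## 3 Preliminaries

Logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The largest absolute entry of a matrix $D$ is $\|D\|_{\max}$.

### 3.1 Standard Inequalities

We use Hoeffding's lemma, the Azuma–Hoeffding inequality, Pinsker's inequality, and the bounds $\mathrm{KL}\le\chi^2$, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{TV}(q,q')^2\le\sum_r(\sqrt{q(r)}-\sqrt{q'(r)})^2$.

We also use the elliptical potential bound. If $A_0=\lambda\,\mathrm{Id}$ in dimension $k$, $A_t=A_{t-1}+x_tx_t^\top$ and $\|x_t\|_2^2\le\lambda$, then
$$\sum_{t\le T}\|x_t\|^2_{A_t^{-1}}\le\log\frac{\det A_T}{\det A_0}\le k\log(1+T/k).\tag{1}$$

### 3.2 Markov Chains

Consider a possibly inhomogeneous Markov chain. Suppose that, at each step, all rows of the kernel dominate $\epsilon$ times a common probability vector. Doeblin's argument shows that each step contracts total variation by $1-\epsilon$. Hence, if $U$ depends on the states up to time $i$ and $W$ on the states from time $j\ge i$ onward,
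$$|\mathrm{Cov}(U,W)|\le2\|U\|_\infty\|W\|_\infty(1-\epsilon)^{j-i}.\tag{2}$$

## 4 Switching Latent Bandits

There are $S\ge2$ states, $I\ge2$ arms and $V$ reward values in $[0,1]$. The states $s_1,s_2,\dots$ form a Markov chain with unknown initial distribution $\nu$ and unknown transition matrix $\boldsymbol P$. Actions do not affect the chain. In round $t$, the agent pulls $a_t$ and receives $r_t=r$ with probability $\boldsymbol O((a_t,r),s_t)$. The matrix $\boldsymbol O\in\mathbb R^{IV\times S}$ and the horizon $T$ are known.

Let $\mu(a,s)=\sum_rr\,\boldsymbol O((a,r),s)$. Let $d\le\min\{I,S\}$ be the dimension of the span of the vectors $\mu(a)\in\mathbb R^S$. We exclude the trivial case $d=0$. Write $\mathcal F_t$ for the history of actions and rewards through round $t$, and set
$$\mathbf b_t(s)=\Pr(s_t=s\mid\mathcal F_{t-1}),\qquad f_t(a)=\langle\mu(a),\mathbf b_t\rangle .$$

**Learning objective** The oracle knows $\mathbf b_t$ and maximizes $f_t$. The regret is
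$$\mathfrak R_T=\sum_{t=1}^T\Big(\max_af_t(a)-f_t(a_t)\Big).$$
For an agent with estimates $\widehat{\mathbf b}_t$ and predictions $\widehat f_t(a)=\langle\mu(a),\widehat{\mathbf b}_t\rangle$, Equation 6 of Russo et al. (2024a) uses
$$\mathfrak R'_T=\sum_{t=1}^T\Big(\max_af_t(a)-\max_a\widehat f_t(a)\Big).$$
Their proof controls $\|\mathbf b_t-\widehat{\mathbf b}_t\|_1$, so it also bounds $\mathfrak R_T$, up to a factor of two. Our upper bounds cover both quantities. Lower bounds must concern $\mathfrak R_T$, since an agent can make $\mathfrak R'_T$ nonpositive by always reporting the most favorable state.

### 4.1 Assumptions

SL-EC requires the following two conditions. Our main upper bound uses neither.

**Assumption 4.1.** *All entries of $\boldsymbol P$ are at least $\epsilon>0$.*

**Assumption 4.2.** *$\boldsymbol O$ has full column rank, with smallest singular value $\sigma>0$.*

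## 5 Proposed Approach

Both algorithms estimate the belief and then randomize over the arms by the same rule. Throughout,
$$\Gamma=S^2\log\big(e+eT/S^2\big).$$

### 5.1 Arm Selection Strategy

Let $\phi(a)\in\mathbb R^d$ be the coordinates of $\mu(a)$ in an orthonormal basis of the span. For a distribution $p$ over arms, let $\Sigma(p)=\sum_ap(a)\phi(a)\phi(a)^\top$. Call $p$ *$\gamma$-balanced for $\widehat f$* if $\Sigma(p)$ is invertible and
$$\|\phi(a)\|^2_{\Sigma(p)^{-1}}\le2d+\gamma\big(\langle p,\widehat f\rangle-\widehat f(a)\big)\qquad\text{for every }a.\tag{3}$$
An arm that looks good must therefore be well covered by $p$, while an arm that looks bad needs little coverage.

### 5.2 SL-Mix Algorithm

Consider the auxiliary model in which $s_1$ is uniform and the rows of the transition matrix are independent and uniform on the simplex. This prior only defines the algorithm. All guarantees hold for each fixed $\boldsymbol P$.

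> **Algorithm 1: SL-Mix**
>
> Set $B_{\rm mix}=\Gamma+2\log(2/\delta)$ and $\gamma=\sqrt{6dT/B_{\rm mix}}$. In each round $t$:
> 1. Compute the posterior $\widehat{\mathbf b}_t$ of $s_t$ given $\mathcal F_{t-1}$ in the auxiliary model.
> 2. Draw $a_t$ from a distribution $p_t$ that is $\gamma$-balanced for $\widehat f_t$.

In the auxiliary model, the current state and the matrix of transition counts together form a Markov chain. Step 1 is thus a forward recursion on at most $S(T+1)^{S^2}$ values.

### 5.3 SL-Lin Algorithm

Under Assumptions 4.1 and 4.2, with $\epsilon$ known, the mixture can be replaced by a linear model. For a matrix $Q$ with positive entries, let $\beta_t(Q)$ be the law of $s_t$ under the normalized path weights
$$\prod_{j<t}\boldsymbol O((a_j,r_j),s_j)\,Q(s_j,s_{j+1}).\tag{4}$$
The vector $\beta_t(Q)$ and its gradient are computed by the usual forward recursion and its derivative. Set
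$$X=\frac{I^2}{\sigma^2\epsilon^3},\quad\ell=\log\frac{12S^2}\delta,\quad n=\lceil X\sqrt{\ell T}\rceil,\quad B_{\rm lin}=16\Gamma+3\cdot10^7X^2\ell .$$
Below, $\boldsymbol O^\dagger$ is the pseudoinverse, $e_{(a,r)}$ is a standard basis vector, and $S\times S$ matrices are treated as vectors in $\mathbb R^{S^2}$.

> **Algorithm 2: SL-Lin**
>
> 1. Pull uniformly random arms for $2n+1$ rounds. Put $g_t=I\,\boldsymbol O^\dagger e_{(a_t,r_t)}$ and $Z_{ss'}(Q)=\sum_{k=1}^ng_{2k}(s)\big(g_{2k+1}(s')-Q(s,s')\big)$.
> 2. Let $\boldsymbol P_0$ minimize $\|Z(Q)\|_{\max}$ over stochastic matrices with entries at least $\epsilon$.
> 3. Set $\gamma=\sqrt{6dT/B_{\rm lin}}$, $D_{2n+2}=0$ and $A_{2n+1}=4\epsilon^{-4}\,\mathrm{Id}$.
> 4. In each round $t\ge2n+2$:
>    - Set $\widehat{\mathbf b}_t=\beta_t(\boldsymbol P_0)+\nabla\beta_t(\boldsymbol P_0)[D_t]$, and draw $a_t$ from a distribution $p_t$ that is $\gamma$-balanced for $\widehat f_t$.
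>    - Let $x_t$ be the gradient of $Q\mapsto\langle\mu(a_t),\beta_t(Q)\rangle$ at $\boldsymbol P_0$. Set $y_t=\widehat f_t(a_t)-r_t$ and $A_t=A_{t-1}+x_tx_t^\top$.
>    - Let $D_{t+1}$ be the $\|\cdot\|_{A_t}$-projection of $D_t-y_tA_t^{-1}x_t$ onto $\{D:\|D\|_{\max}\le\epsilon^2/2\}$.

Here $\widehat{\mathbf b}_t$ need not be a probability vector. In the initial rounds we take it to be uniform. Besides polynomially many arithmetic operations, the algorithm solves one linear program and, in each round, one convex quadratic program in $S^2$ variables.

## 6 Theoretical Analysis

### 6.1 Analysis of the Estimation Procedures

We measure the prediction error under the agent's own arm distribution:
$$E_t=\sum_ap_t(a)\big(f_t(a)-\widehat f_t(a)\big)^2.$$

**Lemma 6.1.** *For every $(\boldsymbol O,\boldsymbol P,\nu)$, SL-Mix satisfies $\sum_{t\le T}E_t\le B_{\rm mix}$ with probability at least $1-\delta/2$.*

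**Lemma 6.2.** *Let Assumptions 4.1 and 4.2 hold, and let $\sqrt T\ge512X\sqrt\ell$. The predictions of SL-Lin lie in $[-1,2]$, and $\sum_{t=2n+2}^TE_t\le B_{\rm lin}$ with probability at least $1-\delta/2$.*

***Sketch of the proofs.*** The auxiliary model gives each hidden path at least $e^{-\Gamma}$ times its true probability. Since actions do not move the chain, the same comparison holds for every action–reward sequence. In SL-Lin, the initial rounds locate $\boldsymbol P$ to within order $T^{-1/4}$. The linearized belief then has error of order $T^{-1/2}$, and online regression learns the linear part. ∎

### 6.2 Analysis of the Algorithms

**Lemma 6.3.** *For every $\widehat f\in[-1,2]^I$, a $\gamma$-balanced distribution exists and can be found in time polynomial in $I$, $d$ and $\gamma$.*

*Let $B\ge2\log(2/\delta)$ and $\gamma=\sqrt{6dT/B}$. Suppose that $\gamma$-balanced distributions are played in all rounds $t>t_0$, and that $\sum_{t>t_0}E_t\le B$ with probability at least $1-\delta/2$. Then, with probability at least $1-\delta$, these rounds contribute at most $4\sqrt{dTB}$ to each of $\mathfrak R_T$ and $\mathfrak R'_T$.*

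**Theorem 6.1.** *For every observation matrix, transition matrix and initial distribution, and every $\delta\in(0,1)$, SL-Mix satisfies, with probability at least $1-\delta$,*
$$\max\{\mathfrak R_T,\mathfrak R'_T\}\le4\sqrt{dT\Big(S^2\log\big(e+eT/S^2\big)+2\log(2/\delta)\Big)}.$$

**Theorem 6.2.** *Under Assumptions 4.1 and 4.2, SL-Lin runs in polynomial time and satisfies, with probability at least $1-\delta$,*
$$\max\{\mathfrak R_T,\mathfrak R'_T\}\le5\sqrt{dTB_{\rm lin}}=\mathcal O\left(S\sqrt{dT\log(e+T/S^2)}+\frac{I^2}{\sigma^2\epsilon^3}\sqrt{dT\log(S/\delta)}\right).$$

**Dependency on the Problem Parameters** Theorem 6.1 does not involve $\epsilon$, $\sigma$, the spectral gap, the stationary distribution or $V$.

In the SL-EC bound, the belief-error constant is at least $S/\epsilon^3$ and the smallest stationary probability is at most $1/S$. That bound is therefore at least $(S^{5/2}XT)^{2/3}$, and it is informative only when $T\ge S^5X^2$. Throughout this range, the bound of Theorem 6.2 is no larger, up to an absolute constant.

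**Unknown Reward Distributions** Theorem 6.1 extends to unknown $\boldsymbol O$, with $d$ replaced by $I$ and $\Gamma$ increased by $SIV\log(e+eT/(SIV))$. The proof is in Appendix A.4. For Bernoulli rewards and $I\le S$, the regret remains $\widetilde{\mathcal O}(S\sqrt{IT})$.

### 6.3 Lower Bounds

**Theorem 6.3.** *There are absolute constants $c>0$ and $S_0$ with the following property. Let $S\ge S_0$, $I\ge2$, $T\ge S$, and put*
$$\mathfrak m=\min\Big\{T,\ S\sqrt{\min\{I,S\}\,T}\Big\}.$$

*(a) There are $\nu$ and an observation matrix satisfying Assumption 4.2, with $V\le2S$, such that every policy has $\mathbb E\,\mathfrak R_T\ge c\,\mathfrak m/\log S$ for some $\boldsymbol P$ with all entries at least $c/(S\log S)$.*

*(b) There are $\nu$ and an observation matrix with Bernoulli rewards such that every policy has $\mathbb E\,\mathfrak R_T\ge c\,\mathfrak m/\log^2S$ for some $\boldsymbol P$.*

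Together with Theorem 6.1 at $\delta=1/T$, this determines the minimax expected regret up to logarithmic factors, for every $V\ge2$.

***Sketch of the proof.*** The transition matrix stores about $S^2$ random signs and the name of one special arm. The chain displays some indices and privately multiplies the corresponding signs. The product decides whether the special arm is slightly better or slightly worse than the others. At bias $\eta$, this arm looks like a fair coin until it has been pulled about $S^2/\eta^2$ times. The agent must pay this price for a constant fraction of the roughly $\min\{I,S\}$ candidate arms. ∎

Our last result uses the standard *learning parity with noise* (LPN) hypothesis. Consider independent samples $(x,\langle k,x\rangle\oplus e)$, where $x$ is uniform in $\{0,1\}^m$, $e\sim\mathrm{Bernoulli}(1/4)$, and the inner product is modulo two. The hypothesis says that no randomized polynomial-time algorithm recovers every $k\in\{0,1\}^m$ from such samples with probability $2/3$.

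**Theorem 6.4.** *Assume the LPN hypothesis and fix $C,c>0$. No algorithm running in time polynomial in $T$, $1/\epsilon$ and the size of its input guarantees*
$$\mathbb E\,\mathfrak R_T\le C(SIV/\sigma)^C\,T^{2/3-c}$$
*on all instances satisfying Assumptions 4.1 and 4.2, even when it is given $\epsilon$.*

Under LPN, then, the guarantee of SL-Mix and the running time of SL-Lin cannot be achieved by a single algorithm.

## 7 Discussion and Conclusions

The exponent $2/3$ is not a statistical limit for Switching Latent Bandits, and neither mixing nor identifiability is needed to compete with the belief-based oracle. Under LPN, however, some dependence on mixing is necessary for efficient algorithms that improve this exponent.

Three questions remain open. The first is the exact logarithmic factor in the minimax regret. The second is the best dependence on $S$ and $I$ when $\sigma$ stays fixed as $T$ grows, since $\sigma$ decreases with $T$ in Theorem 6.3(a). The third is whether a polynomial-time algorithm can reach the exponent $2/3$ without any dependence on $\epsilon$.

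## A Theoretical Results

### A.1 Proof of Lemma 6.1

Fix a path $s_{1:T}$ with transition counts $N_{ss'}$, and let $N_s=\sum_{s'}N_{ss'}$. By the Dirichlet integral, its probability in the auxiliary model is
$$\frac1S\prod_s\binom{N_s+S-1}{S-1}^{-1}\frac{\prod_{s'}N_{ss'}!}{N_s!}.$$
The multinomial theorem gives $\prod_{s'}\boldsymbol P(s,s')^{N_{ss'}}\le\big(\prod_{s'}N_{ss'}!\big)/N_s!$. With $k=S(S-1)$, the ratio of the true to the auxiliary path probability is therefore at most
$$S\prod_s\binom{N_s+S-1}{S-1}\le S\binom{T+k}{k}\le Se^k(1+T/k)^k\le e^\Gamma .$$

Let $q_t(\cdot\mid a)$ and $\widehat q_t(\cdot\mid a)$ be the reward laws predicted by $\mathbf b_t$ and $\widehat{\mathbf b}_t$. Multiply the path inequality by $\prod_t\boldsymbol O((a_t,r_t),s_t)$ and sum over paths. For every action–reward sequence, this gives
$$\prod_tq_t(r_t\mid a_t)\le e^\Gamma\prod_t\widehat q_t(r_t\mid a_t).\tag{5}$$

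Put $h_t=\sum_ap_t(a)\sum_r\big(\sqrt{q_t(r\mid a)}-\sqrt{\widehat q_t(r\mid a)}\big)^2$. Rewards lie in $[0,1]$, so two means differ by at most the total variation distance. Hence $E_t\le h_t$. Moreover,
$$\mathbb E\left[\sqrt{\frac{\widehat q_t(r_t\mid a_t)}{q_t(r_t\mid a_t)}}\ \middle|\ \mathcal F_{t-1}\right]=1-\frac{h_t}2\le e^{-h_t/2}.$$
Thus $\prod_te^{h_t/2}\sqrt{\widehat q_t(r_t\mid a_t)/q_t(r_t\mid a_t)}$ has mean at most one. It is at most $2/\delta$ with probability at least $1-\delta/2$. On that event, (5) yields $\sum_th_t\le\Gamma+2\log(2/\delta)$. ∎

### A.2 Proof of Lemma 6.2

Put $G=I/\sigma$. Every column of $\boldsymbol O$ has norm at most $\sqrt I$, so $G\ge1$. Let $\rho=8G^2\epsilon^{-1}\sqrt{2\ell/n}$. The condition on $T$ gives $2n+1<T$ and
$$\rho^2/\epsilon^4=128X^2\ell/n\le128X\sqrt{\ell/T}\le1/4.\tag{6}$$

**Step 1: the initial estimate.** In the initial rounds, $\|g_t\|_\infty\le G$. Given the past and $s_t$, the mean of $g_t$ is $\boldsymbol O^\dagger\boldsymbol Oe_{s_t}=e_{s_t}$.

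Condition on all states, actions and rewards through round $2k-1$. The $k$-th term of $Z_{ss'}(\boldsymbol P)$ then has mean zero and absolute value at most $2G^2$, while $g_{2k}(s)$ has mean at least $\epsilon$. By Azuma–Hoeffding, with probability at least $1-3S^2e^{-\ell}=1-\delta/4$,
$$\|Z(\boldsymbol P)\|_{\max}\le2G^2\sqrt{2n\ell},\qquad\sum_kg_{2k}(s)\ge n\epsilon-G\sqrt{2n\ell}\ge n\epsilon/2\quad\text{for all }s.$$
By optimality, $Z(\boldsymbol P_0)$ obeys the first bound too. Since
$$Z_{ss'}(\boldsymbol P_0)-Z_{ss'}(\boldsymbol P)=(\boldsymbol P-\boldsymbol P_0)(s,s')\sum_kg_{2k}(s),$$
the matrix $D^*=\boldsymbol P-\boldsymbol P_0$ satisfies $\|D^*\|_{\max}\le\rho\le\epsilon^2/2$. This event belongs to $\mathcal F_{2n+1}$.

**Step 2: linearizing the belief.** Fix a history and a stochastic matrix $Q$ with entries at least $\epsilon$. Under the weights (4), the path is a Markov chain with kernels
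$$\frac{Q(s,s')\psi_j(s')}{\sum_{s''}Q(s,s'')\psi_j(s'')}\ge\epsilon\,\frac{\psi_j(s')}{\sum_{s''}\psi_j(s'')},$$
where $\psi_j(s')$ is the total weight of the continuations from $s_{j+1}=s'$. Hence (2) applies. Inserting a factor $\nu(s_1)$ leaves these kernels unchanged, so
$$|f_t(a)-\langle\mu(a),\beta_t(\boldsymbol P)\rangle|\le(1-\epsilon)^{t-1}.$$

For a direction $D$, put $F(u)=\langle\mu(a),\beta_t(Q+uD)\rangle$, $Y=\mu(a,s_t)$ and $U_j=D(s_j,s_{j+1})/Q(s_j,s_{j+1})$. Then $|U_j|\le\kappa:=\|D\|_{\max}/\epsilon$. With bars denoting centering, differentiating the normalized weights gives
$$F'(0)=\sum_{j<t}\mathrm{Cov}(U_j,Y),\qquad F''(0)=\sum_{i,j<t}\mathbb E[\bar U_i\bar U_j\bar Y]-\sum_{j<t}\mathrm{Cov}(U_j^2,Y).$$
By (2), $|F'(0)|\le2\kappa/\epsilon$. The gradient for each arm therefore has $\ell_1$-norm at most $2/\epsilon^2$, and all predictions lie in $[-1,2]$.

For $i\le j$, let $m=\max\{j-i,t-j\}\ge1$. The third moment above equals both $\mathrm{Cov}(U_i,\bar U_j\bar Y)$ and $\mathrm{Cov}(\bar U_i\bar U_j,Y)$. Applying (2) across the larger gap bounds it by $8\kappa^2(1-\epsilon)^{m-1}$. At most $4m$ ordered pairs have a given $m$. Thus
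$$|F''(0)|\le32\kappa^2/\epsilon^2+2\kappa^2/\epsilon\le34\|D\|_{\max}^2/\epsilon^4 .$$

This bound holds along the segment from $\boldsymbol P_0$ to $\boldsymbol P$. Define the approximation error
$$m_t=\langle\mu(a_t),\beta_t(\boldsymbol P_0)\rangle+\langle x_t,D^*\rangle-f_t(a_t).$$
On the event of Step 1, Taylor's theorem and (6) give, for $t\ge2n+2$,
$$|m_t|\le17\rho^2/\epsilon^4+(1-\epsilon)^{2n}\le\bar m:=2177X\sqrt{\ell/T}.$$
Here we used $(1-\epsilon)^{2n}\le1/(2n\epsilon)\le T^{-1/2}$.

**Step 3: online regression.** Work on the event of Step 1, and put $w_t=D_t-D^*$. Projection onto a convex set containing $D^*$ cannot increase the distance to $D^*$, so
$$\|w_{t+1}\|^2_{A_t}\le\|w_t\|^2_{A_{t-1}}+\langle x_t,w_t\rangle^2-2y_t\langle x_t,w_t\rangle+y_t^2\|x_t\|^2_{A_t^{-1}}.$$
Let $W_t=y_t^2-(y_t-\langle x_t,w_t\rangle)^2$. The initial squared distance is at most $S^2$, and $|y_t|\le2$. Summing and applying (1) gives $\sum_tW_t\le4\Gamma$.

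Write $u_t=\widehat f_t(a_t)-f_t(a_t)$ and $\xi_t=f_t(a_t)-r_t$. Then
$$W_t=u_t^2-m_t^2+2\xi_t(u_t-m_t).$$
Given $\mathcal F_{t-1}$ and $a_t$, the noise $\xi_t$ is centered and lies in an interval of length one. Hoeffding's lemma gives
$$\mathbb E[e^{-W_t/2}\mid\mathcal F_{t-1},a_t]\le e^{-(u_t^2-m_t^2)/2+(u_t-m_t)^2/8}\le e^{-u_t^2/4+3\bar m^2/4}.$$
Since $|u_t|\le2$, we have $e^{-u_t^2/4}\le1-u_t^2/8$. Averaging over $a_t$ yields
$$\mathbb E[e^{-W_t/2}\mid\mathcal F_{t-1}]\le e^{-E_t/8+3\bar m^2/4}.$$
Apply Markov's inequality to the resulting supermartingale. Except with probability $\delta/4$,
$$\sum_tE_t\le4\sum_tW_t+6T\bar m^2+8\log(4/\delta)\le B_{\rm lin}.\qquad∎$$

### A.3 Proof of Lemma 6.3

**Existence and computation.** Let $\Phi(p)=\gamma\langle p,\widehat f\rangle+\log\det\Sigma(p)$, and start from the uniform distribution. Suppose that arm $a$ violates (3). Put
$$g=\gamma(\langle p,\widehat f\rangle-\widehat f(a)),\qquad x=\max\{0,2d+g\},\qquad U=2d+3\gamma.$$
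Then $x\le U$ and $x\le\|\phi(a)\|^2_{\Sigma(p)^{-1}}$. Replace $p$ by $(1-\lambda)p+\lambda e_a$, with $\lambda=d/(2U^2)\le1/2$. By the matrix determinant lemma, $\Phi$ increases by at least
$$-\lambda g+d\log(1-\lambda)+\log(1+\lambda x)\ge\lambda d-\lambda^2U^2=\frac{d^2}{4U^2}.$$
Since $\Sigma(p)\preceq I\cdot\Sigma(\text{uniform})$, the total increase is at most $3\gamma+d\log I$. The procedure therefore stops after polynomially many steps.

**Regret.** We have $f_t(a)-\widehat f_t(a)=\langle\phi(a),z_t\rangle$ for some $z_t\in\mathbb R^d$, and $E_t=\|z_t\|^2_{\Sigma(p_t)}$. Put $v_a=\|\phi(a)\|^2_{\Sigma(p_t)^{-1}}$. By (3) and Cauchy–Schwarz, every arm satisfies
$$f_t(a)-\langle p_t,f_t\rangle\le\frac{2d-v_a}\gamma+\sqrt{v_aE_t}+\sqrt{E_t}\le\frac{3d}\gamma+\frac{\gamma E_t}2 .$$
When $\sum_tE_t\le B$, this gives $\sum_t\big(\max_af_t(a)-\langle p_t,f_t\rangle\big)\le\sqrt{6dTB}$.

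For $\mathfrak R_T$, Azuma–Hoeffding adds at most $\sqrt{T\log(2/\delta)/2}\le\sqrt{TB}$, except with probability $\delta/2$. For $\mathfrak R'_T$, the inequality $\max_a\widehat f_t(a)\ge\langle p_t,f_t\rangle-\sqrt{E_t}$ adds at most $\sqrt{TB}$. Finally, $\sqrt6+1<4$. ∎

### A.4 Proofs of Theorems 6.1 and 6.2

Theorem 6.1 follows from Lemmas 6.1 and 6.3.

The bound of Theorem 6.2 exceeds $T$ when $\sqrt T<512X\sqrt\ell$. Otherwise, apply Lemmas 6.2 and 6.3, and add $2n+1\le\sqrt{TB_{\rm lin}}$ for the initial rounds.

For unknown $\boldsymbol O$, also put independent uniform priors on the $SI$ reward distributions. The calculation in Appendix A.1, applied to the reward counts of each state–arm pair, multiplies the right side of (5) by at most
$$\binom{T+SI(V-1)}{SI(V-1)}\le\big(e+eT/(SIV)\big)^{SIV}.$$
Let $\widehat f_t(a)$ be the predictive mean and take $\phi(a)=e_a\in\mathbb R^I$. The remaining steps are unchanged. ∎

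### A.5 Proof of Theorem 6.3

We embed the game of Lemma B.1. Set
$$L=8\lceil\log_2S\rceil,\qquad K=\min\{I,\lfloor S/4\rfloor\},\qquad N=Ln^2,$$
where now $n=2^k$ is the largest power of two not exceeding $S/(16L)$. For large $S_0$, we have $n\ge6$, $K\ge2$ and $2^{L/2}\ge S^4\ge2KN$, as that lemma requires. Its unknowns $(\theta,a^*)$ will enter only the transition matrix.

**Part (a): construction.** Put $H=2L+1$. The states are arranged in layers.

- Layer $h\in[2L]$ has states $(h,i,z)$, with $i\in[n]$ and $z=\pm1$. Every arm pays a fixed value in $(0,1)$ that identifies $(h,i)$.
- Layer $H$ has states $(H,j,z)$, with $j\in[K]$ and $z=\pm1$. Arm $a$ pays a Bernoulli reward with mean $\frac12(1+\eta_0z\mathbb 1\{a=j\})$. The bias $\eta_0\le1$ is chosen below.
- The remaining states form layer $0$, where every arm pays one further fixed value in $(0,1)$.

With $i'$ uniform in $[n]$, define the *regular moves*:
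$$\begin{aligned}\text{layer }0\text{ or }H&\to(1,i',+1),\\(1,i,z)&\to(2,i',\theta_1(i,i')),\\(2l-1,i,z)&\to(2l,i',z\,\theta_l(i,i'))&&(2\le l\le L),\\(2l,i,z)&\to(2l+1,i',z)&&(1\le l<L),\\(2L,i,z)&\to(H,a^*,z).\end{aligned}$$
The chain makes a regular move with probability $1-1/H$ and otherwise resets to a uniform state. All entries of $\boldsymbol P$ are thus at least $1/(HS)$. Let $\nu$ be uniform.

**Part (a): reduction to the game.** Call a round a *trial* if it is in layer $H$ and the preceding $2L$ rounds are in layers $1,\dots,2L$.

The law of the layer sequence does not depend on $(\theta,a^*)$. Given this sequence, the displayed indices are independent and uniform. Each step from a layer $h\in[2L]$ to layer $h+1$ was regular with a probability $\alpha_h\ge1-1/H$, independently of the other steps and of the indices. Put $\alpha=\prod_{h=1}^{2L}\alpha_h\ge1/e$.

Now condition on all layers and displayed indices.

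- In a trial, with probability $\alpha$ the state is $(H,a^*,z^\theta)$, where $z^\theta$ is the product of the $L$ displayed table entries. Otherwise a reset has made the sign fair.
- In any other visit to layer $H$, the sign is fair, because the current run of layers began beyond layer 1 with a uniform draw.
- Different visits to layer $H$ are independent, because leaving that layer erases $(j,z)$.

Trials therefore follow the game of Lemma B.1 with $\eta=\alpha\eta_0$. All other rewards can be simulated without knowing $(\theta,a^*)$.

The gaps $f_t(a)-f_t(a')$ equal the gaps of the game multiplied by $\Pr(t\text{ is a trial}\mid\mathcal F_{t-1})$. Hence $\mathbb E\,\mathfrak R_T$ equals the expected regret of the game over the trials.

**Part (a): counting trials.** The number $M$ of trials is at most $T/H$. From any state, $2H-2$ consecutive regular moves produce a trial, so $\mathbb EM\ge e^{-2}\lfloor T/(2H)\rfloor$. Choose
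$$\eta=\min\Big\{1/e,\ \sqrt{KNH/(1024\,T)}\Big\},\qquad\eta_0=\eta/\alpha\le1 .$$
Apply Lemma B.1 conditionally on the layer sequence. Since $T\ge S\ge2H$, the regret averaged over $(\theta,a^*)$ is at least
$$\frac\eta8\,\mathbb EM\ge c_1\min\Big\{\frac TH,\ \sqrt{\frac{KNT}H}\Big\}\ge\frac{c_2\,\mathfrak m}{\log S}$$
for absolute constants $c_1,c_2>0$.

To enforce Assumption 4.2, replace each reward, with probability $\omega>0$, by a new value that names the current state. The observation matrix then has full column rank, and $V\le2Ln+3+S\le2S$. By Lemma B.2, a small enough $\omega$, chosen independently of the policy, preserves half of the bound.

**Part (b).** Identify $[n]$ with $\{0,1\}^k$ and display the indices bit by bit. For each $l\in[L]$, use reading states $(l,u,z)$ and writing states $[l,v,z]$, where $u$ and $v$ are nonempty binary words of length at most $k$.

- A reading state pays the last bit of $u$ on every arm. If $|u|<k$, it appends a fair bit. Otherwise it moves to $[l,v,z\,\theta_l(u,v)]$, with $v$ uniform in $\{0,1\}^k$.
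- A writing state pays the first bit of $v$ on every arm. If $|v|>1$, it deletes that bit. Otherwise it moves to $(l+1,\text{fair bit},z)$ when $l<L$, and to the payoff state $(a^*,z)$ when $l=L$.
- The $2K$ payoff states pay as in layer $H$ above, with $\eta_0=\eta$. They move to $(1,\text{fair bit},+1)$, which is also the initial distribution.

This uses at most $8Ln+2K\le S$ states, and the others are left unreachable. Each period of $2Lk+1$ rounds realizes one trial of the game, and the other rounds have zero regret. Apply Lemma B.1 with $M=\lfloor T/(2Lk+1)\rfloor$ and $\eta=\min\{1,\sqrt{KN/(1024M)}\}$. The resulting bound $\eta M/8$ is at least $c\,\mathfrak m/\log^2S$. ∎

### A.6 Proof of Theorem 6.4

**Construction.** Fix a secret $k\in\{0,1\}^m$. Put $H=m+1$ and $k_H=0$. Let $J=m^{C'}$ for a large integer constant $C'$. The horizon consists of $J^3$ episodes of length $H$.

The $S=6H$ states are $(h,x_h,w)$, where $h\in[H]$ is the position in the episode, $x_h$ is a fresh fair bit, and $w\in\{0,1,\perp\}$. Each episode is independently *live* with probability $1/J$. In a live episode, $w=\bigoplus_{j\le h}k_jx_j$. Otherwise $w=\perp$. There are three arms.

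- Arms $a\in\{0,1\}$ pay $x_h$ when $h\le m$. When $h=H$, they pay a Bernoulli reward with mean $1/2$ if $w=\perp$, mean $3/4$ if $w=a$, and mean $1/4$ otherwise.
- The *probe* pays one of $2S$ values in $[0,1/4]$, encoding a pair $(x_h,\tilde s)$. Here $\tilde s$ is the current state with probability $\lambda=1/(2SH)$, and a uniform state otherwise.

For $v\in\mathbb R^S$, let $v_x$ keep only the coordinates of states with bit $x$. The probe alone gives
$$\|\boldsymbol Ov\|_2^2\ge\sum_{x\in\{0,1\}}\Big\|\Big(\lambda\,\mathrm{Id}+\tfrac{1-\lambda}S\mathbf 1\mathbf 1^\top\Big)v_x\Big\|_2^2\ge\lambda^2\|v\|_2^2 .$$
Thus $SIV/\sigma$ is bounded by a polynomial in $m$ that does not depend on $J$.

Suppose that the algorithm in the statement exists. Mixing $\boldsymbol P$ with the uniform kernel, with weight $T^{-3}$, enforces Assumption 4.1 with $\epsilon=T^{-3}/S$. Run the algorithm with this $\epsilon$. By Lemma B.2, its expected regret $R$ on the unperturbed instance satisfies
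$$R\le\mathrm{poly}(m)\,J^{2-3c}+6/T=o(J^2)$$
as $m\to\infty$, uniformly in $k$, provided that $C'$ is large enough.

**Low regret predicts parities.** The predicted means of arms $0$ and $1$ always average to $1/2$, so each probe costs at least $1/4$. In an episode without probes, a last arm different from $\langle k,x\rangle$ costs $1/(2J)$. The expected number of probed episodes is therefore at most $4R$. The expected number of episodes that do not end with arm $\langle k,x\rangle$ is at most $4R+2JR=o(J^3)$.

**Simulation.** For each episode, draw an LPN sample $(x,y)$ and use $x$ as the first $m$ bits. Answer all probes as if $w=\perp$. If the last arm is $a\in\{0,1\}$ and the episode had no probe, return $\mathbb 1\{a=y\}$ with probability $1/J$ and a fair bit otherwise. If the episode had a probe, return a fair bit for such an arm.

Condition on the algorithm's randomness and on the earlier episodes. Let $q_{\rm live}$ and $q_\perp$ be the laws of the episode's transcript in a live and a non-live episode. The true law is $(1-1/J)q_\perp+q_{\rm live}/J$. The simulated law equals the true law on transcripts without probes, and equals $q_\perp$ on the others.

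Each probe contributes a factor of at most $1+\lambda S/(1-\lambda)\le1+1/H$ to $q_{\rm live}/q_\perp$. The final Bernoulli reward contributes at most $3/2$. Hence $|q_{\rm live}/q_\perp-1|\le4$.

Before the first probe, the algorithm sees only fair bits, so the probability of probing is the same under all these laws. The $\chi^2$-divergence of the true episode law from the simulated one is consequently at most $16J^{-2}\Pr(\text{probe})$. By the chain rule, the KL divergence between the full transcripts is at most $64R/J^2=o(1)$.

**Recovering the secret.** By Pinsker's inequality, the last arm of a uniformly chosen simulated episode equals $\langle k,x\rangle$ with probability $1-o(1)$. Producing this arm does not use the label of that episode. We thus have a polynomial-time predictor $\mathcal A$ with $\mathcal A(x)=\langle k,x\rangle$ with probability $1-o(1)$ for uniform $x$.

It follows that $\mathcal A(x)\oplus\mathcal A(x\oplus e_i)=k_i$ with probability $1-o(1)$. Majority votes over $\mathcal O(\log m)$ independent repetitions recover every bit of $k$, which contradicts the LPN hypothesis. ∎

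## B Useful Lemmas

### B.1 A Hidden Arm with a Hidden Sign

Consider the following game with $I\ge K$ arms. Tables $\theta_1,\dots,\theta_L\in\{\pm1\}^{n\times n}$ and an arm $a^*\in[K]$ are drawn independently and uniformly. In each of $M$ trials, the agent sees fresh uniform indices $(i_l,j_l)_{l\le L}$ and pulls an arm $a_t$. With $z_t^\theta=\prod_l\theta_l(i_l,j_l)$, the reward is Bernoulli with mean $\frac12(1+\eta z_t^\theta\mathbb 1\{a_t=a^*\})$. The regret of the trial is
$$\tfrac\eta2\big(\mathbb 1\{z_t^\theta=1\}-z_t^\theta\,\mathbb 1\{a_t=a^*\}\big).$$

**Lemma B.1.** *Let $L\ge8$, $n\ge6$, $K\ge2$ and $N=Ln^2$, with $2^{L/2}\ge2KN$. If $0<\eta\le1$ and $\eta^2M\le KN/1024$, then every policy has expected regret at least $\eta M/8$.*

*Proof.* Since $\Pr(z_t^\theta=1)=1/2$, it suffices to show that $\mathbb E\sum_tz_t^\theta\mathbb 1\{a_t=a^*\}\le M/4$.

Let $\mathbb Q$ be the law of the transcript when all rewards are fair coins, and put $\xi_t=2r_t-1$. Fix $a\in[K]$ and let $m=\lfloor16M/K\rfloor$. Let $A_t$ indicate that trial $t$ is one of the first $m$ pulls of $a$. Define
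$$\Lambda_t^\theta=\prod_{u\le t}\big(1+\eta\,\xi_uA_uz_u^\theta\big),\qquad\bar\Lambda_t=\mathbb E_\theta\Lambda_t^\theta,\qquad D_t=\mathbb E_\theta\big[\Lambda_{t-1}^\theta z_t^\theta\big],\qquad v_t=\mathbb E_{\mathbb Q}\bar\Lambda_t^2\ge1 .$$
Thus $\bar\Lambda_M$ is the density, relative to $\mathbb Q$, of the *capped* game in which $a^*=a$ and the bias disappears after $m$ pulls.

Under $\mathbb Q$, the process $(\Lambda_t^\theta)^2\prod_{u\le t}(1+\eta^2A_u)^{-1}$ is a mean-one martingale. Therefore
$$\mathbb E_{\mathbb Q}(\Lambda_t^\theta)^2\le e^{\eta^2m}\le e^{N/64}.\tag{7}$$

For an independent copy $\theta'$, let $\rho_l=n^{-2}\sum_{i,j}\theta_l(i,j)\theta'_l(i,j)$. The indices of trial $t$ are independent of the past, so
$$\mathbb E_{\mathbb Q}D_t^2=\mathbb E_{\theta,\theta'}\Big[\mathbb E_{\mathbb Q}\big(\Lambda_{t-1}^\theta\Lambda_{t-1}^{\theta'}\big)\prod_l\rho_l\Big].$$
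Call $(\theta,\theta')$ *close* if $|\rho_l|>1/2$ for at least $L/2$ values of $l$. By Hoeffding's inequality and $n\ge6$, this has probability at most
$$2^L\big(2e^{-n^2/8}\big)^{L/2}\le e^{-N/32}.$$
By (7) and Cauchy–Schwarz, close pairs contribute at most $e^{-N/64}\le2^{-L/2}$. The other pairs contribute at most $2^{-L/2}v_{t-1}$, because the densities are nonnegative. Hence
$$\mathbb E_{\mathbb Q}D_t^2\le2\cdot2^{-L/2}v_{t-1}\le v_{t-1}/(KN).$$

Now $\bar\Lambda_t-\bar\Lambda_{t-1}=\eta\xi_tA_tD_t$ is a martingale increment, so $v_t\le(1+\eta^2/(KN))v_{t-1}$. Thus $v_t\le e^{1/1024}$ for all $t\le M$. This has two consequences:

- The capped game is within total variation $\frac12\sqrt{v_M-1}\le1/32$ of $\mathbb Q$.
- Since $KN\ge576$, we have $\mathbb E_{\mathbb Q}|D_t|\le1/16$.

Let $N_a$ be the total number of pulls of $a$. The real game with $a^*=a$ and the capped game agree until the $(m+1)$-th pull has been chosen. They therefore give the same probability to $\{N_a>m\}$. They also give $z_t^\theta A_t$ the same mean, namely $\mathbb E_{\mathbb Q}[A_tD_t]$. It follows that
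$$\mathbb E\Big[\sum_tz_t^\theta\mathbb 1\{a_t=a\}\ \Big|\ a^*=a\Big]\le\frac M{16}+M\Big(\mathbb Q(N_a>m)+\frac1{32}\Big).$$
Finally, $\sum_a\mathbb Q(N_a>m)\le M/(m+1)\le K/16$. Averaging over $a\in[K]$ gives $5M/32\le M/4$. ∎

### B.2 Perturbing an Instance

**Lemma B.2.** *Suppose that two instances share $\nu$, and that their corresponding transition rows and reward distributions differ by at most $\omega$ in total variation. Then the expected regrets $\mathbb E\,\mathfrak R_T$ of any fixed policy differ by at most $6T^2\omega$.*

*Proof.* The expected regret of round $t$ equals $\max_\pi\mathbb E[\mu(\pi,s_t)-\mu(a_t,s_t)]$, where $\pi$ ranges over arm-valued functions of the history before round $t$. Couple the two instances so that all states, actions and rewards agree with probability at least $1-2T\omega$. The integrand lies in $[-1,1]$, and the mean rewards differ by at most $\omega$. For every $\pi$, the expectation thus changes by at most $4T\omega+2\omega\le6T\omega$. Take the maximum over $\pi$ and sum over $t$. ∎
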